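# Last-iterate Convergence of Exponential Weights Below a Step-Size Threshold in Two Classes of Symmetric Winner-Take-All Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Acharya, Lakshmikanthan, Ziani and Muthukumar proved that exponential weights, with a suitable step size, converges in the last iterate in symmetric $2\times2$ games. They asked whether this extends to more actions. We extend it to two large classes of symmetric *winner-take-all* games, in which the lowest action wins and a loser's payoff does not depend on her own action. Players observe expected payoffs and use comparable step sizes, which may be unequal and vary over time.

If winning or tying is strictly better than losing, we prove exponential convergence to a Nash equilibrium from every full-support initialization, for any number of players and actions and with no genericity assumption. For two players we allow payoffs of either sign under a no-indifference condition, which almost every symmetric timing game satisfies, and prove convergence from every full-support initialization. Both results require step sizes below an explicit threshold. For payoffs in $[0,1]$, any bound below $2$ suffices, whatever the size of the game. Finally, we give a three-action game in the second class where a large step size produces an attracting cycle.

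## 1 Introduction

A basic question about learning in games is whether the strategies that independent learners actually play settle at a Nash equilibrium (NE). For the exponential weights (EW) algorithm, the answer is often negative. Its iterates move away from mixed equilibria of zero-sum games [3], and they can be chaotic in small congestion games [6, 15].

Wang et al. [1] found an exception. In symmetric $2\times2$ games, EW with a suitable constant step size converges from every non-degenerate initialization. They motivated this class by price competition and competition between lenders. Their main open question is whether the phenomenon survives with more actions. They also ask about unequal step sizes and convergence rates.

Symmetry alone is not enough, because Rock–Paper–Scissors is symmetric. We therefore need a property of $2\times2$ games that remains meaningful in larger games. We use *triangularity*: subtracting a constant from a column, which does not affect learning, makes any $2\times2$ payoff matrix upper triangular.

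In larger games, triangularity says that a player who has been undercut does not care which losing action she chose. This describes Bertrand competition, first-price auctions with a common known value, preemption games, the traveler's dilemma and the war of attrition. Such games need not have an exact potential. They can also have as many strict equilibria as actions, so eliminating dominated actions cannot establish convergence.

**Our contributions:** Section 3 proves the following for symmetric winner-take-all games, with expected-payoff feedback and comparable step sizes bounded by $\bar\eta$. The payoff scale $\Gamma$ is at most $2$ when payoffs lie in $[0,1]$.

- Suppose winning or tying is strictly better than losing, and $\bar\eta\Gamma<4$. Then EW converges to a symmetric NE from every full-support initialization, for any number of players and actions. The rate is exponential in the cumulative step size.
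- With two players, payoffs may have either sign if a no-indifference condition holds. EW then converges from every full-support initialization when $\bar\eta\Gamma<8$. This is the sharp constant that [1] found for two actions.
- In both settings, constant step sizes and almost every initialization lead to a limit with a deterministic winning action and deterministic winners.
- Already with three actions, a large step size can make an open set of initializations converge to a cycle.

Section 4 applies the results to pricing and lending, and Section 5 compares them with earlier work. Complete proofs are in the appendices.

## 2 Preliminaries

**Symmetric winner-take-all games:** There are $N\ge2$ players, each with actions $[n]=\{1,\dots,n\}$. A player who chooses $a$ against $b\in[n]^{N-1}$ receives $u(a;b)$, which is invariant under permutations of $b$. We extend $u$ multilinearly to mixed strategies and write $e_a$ for the pure strategy $a$. The player *wins*, possibly in a tie, if $a\le\min b$. Otherwise she *loses*.

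**Definition 1.** The game is *winner-take-all* if, for each $b$, the payoff $u(a;b)$ is the same for all $a>\min b$.

Adding a function of $b$ to $u$ changes neither the equilibria nor the EW dynamic. We therefore normalize
$$u(a;b)=0\qquad\text{whenever }a>\min b. \tag{1}$$
A winner's payoff may depend on every player's action. For $N=2$, (1) says exactly that $A_{ab}=u(a;b)$ is upper triangular. Let $\mathcal G_k$ be the game restricted to actions $\{k,\dots,n\}$.

**Definition 2.** A winner-take-all game, normalized by (1), is

- *positive* if $u(a;b)>0$ whenever $a\le\min b<n$;
- *regular* if $N=2$ and, for every $k<n$, we have $A_{kk}\ne0$ and $(Ay)_k\neq x^\top Ay$ for every NE $(x,y)$ of $\mathcal G_{k+1}$.

Regularity excludes two exact indifferences. One is between tying and losing. The other is between playing an equilibrium of $\mathcal G_{k+1}$ and deviating to $k$. In the notation of [1], a $2\times2$ game is regular exactly when $\epsilon_1\epsilon_2\neq0$.

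**Timing games:** A symmetric two-player *timing game* pays $\mathsf L_a$ if $a<b$, pays $\mathsf T_a$ if $a=b$, and pays $\mathsf F_b$ if $a>b$. The leader, tie and follower payoffs $\mathsf L,\mathsf T,\mathsf F$ are arbitrary. Preemption games, the war of attrition and the traveler's dilemma have this form. Every timing game is winner-take-all.

The following is proved in Appendix F.

**Proposition 1.** Lebesgue-almost every timing game is regular. So is almost every upper triangular matrix with positive diagonal.

**Payoff scale:** Let
$$\Gamma=\max\big|u(a;b)-u(a';b)-u(a;b')+u(a';b')\big|,$$
where the maximum is over all $a,a'$ and all $b,b'$ that differ in one coordinate. The normalization (1) does not change $\Gamma$. For $2\times2$ games, $\Gamma=|\epsilon_1-\epsilon_2|$.

## 3 Last-iterate Convergence of Exponential Weights

In round $t=1,2,\dots$, all players simultaneously update their mixed strategies by
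$$x_i^{t+1}(a)\ \propto\ x_i^t(a)\exp\big(\eta_i^t\,u(a;x_{-i}^t)\big). \tag{EW}$$
As in [1], the update uses expected payoffs. We make the following assumption throughout.

**Assumption 1.** Each $x_i^1$ has full support. There are constants $\kappa>0$ and $\bar\eta<\infty$ and a positive sequence $(s_t)$ such that
$$\kappa s_t\le\eta_i^t\le s_t\le\bar\eta\quad\text{for all }i,t,\qquad \tau_t:=\sum_{r<t}s_r\to\infty .$$

This covers unequal constant step sizes, for which $\tau_t$ can be taken proportional to $t$. It also covers decreasing schedules such as $\eta_i/\sqrt t$.

### 3.1 Main result: convergence of the last iterate

Table 1 summarizes the four parts of Theorem 1.

| Game | Initialization | Result | Step sizes |
|---|---|---|---|
| Positive, any $N,n$ | Any | Exponential convergence to a symmetric NE | $\bar\eta\Gamma<4$ |
| Positive, satisfying (2) | Any | Exponential convergence to $(1,\dots,1)$ | Any $\bar\eta$ |
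| Regular, any $n$ | Any | Convergence to a NE | $\bar\eta\Gamma<8$ |
| Positive | Almost any | The limit is a strict pure NE | Constant, $\bar\eta\Gamma<4$ |
| Regular | Almost any | Deterministic winning action and winners | Constant, $\bar\eta\Gamma<8$ |
| One regular $3\times3$ game | An open set | Convergence to a 2-cycle | One large constant |

*Table 1: Summary of results under Assumption 1.*

We begin with positive games. The proof is in Appendix B.

**Theorem 1 (Part I).** *Suppose the game is positive and $\bar\eta\Gamma<4$. Then there are a symmetric NE $x^*$ and constants $C,c>0$ such that*
$$\|x^t-x^*\|\le Ce^{-c\tau_t}\qquad\text{for all }t.$$
*If a positive game satisfies*
$$u(k;k+1,\dots,k+1)\ \ge\ u(k+1;k+1,\dots,k+1)\qquad\text{for all }k<n, \tag{2}$$
*then the same conclusion holds for every $\bar\eta$, with $x^*=(e_1,\dots,e_1)$.*

The limit and the constants may depend on the game, the initialization and the step sizes. Payoff ties are allowed, and the rate also applies when the limit is mixed.

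Next we allow winning to be costly, as in the war of attrition. The limit may now be asymmetric. The proof is in Appendix C.

**Theorem 1 (Part II).** *Suppose the game is regular and $\bar\eta\Gamma<8$. Then $x^t$ converges to a NE.*

The constant $8$ cannot be increased: [1] constructs cycles in regular $2\times2$ games for every value of $\eta\Gamma$ above $8$. Its coordination examples are positive, so the constant in Part I is within a factor of two of optimal.

The next result, proved in Appendix D, describes typical limits.

**Theorem 1 (Part III).** *Let each player's step size be constant. For Lebesgue-almost every initialization:*

- *if the game is positive and $\bar\eta\Gamma<4$, the limit is a strict pure NE;*
- *if the game is regular and $\bar\eta\Gamma<8$, the winning action and the set of winners are deterministic at the limit.*

In $2\times2$ anti-coordination games, [1] shows that any difference between the two initializations gives convergence at every step size. One might hope that large steps always cause trouble only on a null set. Appendix E shows otherwise.

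**Theorem 1 (Part IV).** *There are a regular $3\times3$ game and a common constant step size for which a nonempty open set of initializations converges to a cycle of period two.*

### 3.2 Proof sketch of Theorem 1

View an action as a sequence of decisions: at stage $k$, a player either stops by choosing $k$ or continues. By (1), the strategies conditioned on reaching stage $k$ follow EW in $\mathcal G_k$. Each player's step size is multiplied by the probability that all her opponents reach that stage. We call this effective step size her *clock*.

Once the later stages have converged, stage $k$ is a perturbed two-action game. This suggests backward induction. The obstacle is that the clocks are set by the earlier stages, whose behavior is not yet known. They may slow down, stop, or run at incomparable speeds.

**Proof sketch of Part I:** We first control the clocks without knowing that anything converges. The logarithm of the probability of stopping by stage $k$ is at most zero. It rises when the player might continue past a stage that everyone reaches. It can fall only in proportion to the probability that *everyone* continues. Hence either all players eventually stop at $k$, or they continue together for a positive fraction of the time.

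Backward induction then applies. At each earlier stage, either everyone learns to continue, or the range of the players' log-odds contracts to a point.

**Proof sketch of Part II:** Without positivity, we do not have this bound on the clocks. We instead use a weak notion of convergence that measures each strategy on the opponent's clock. A two-dimensional argument, building on the sign-flip analysis of [1], carries this notion from stage $k+1$ to stage $k$ for arbitrary divergent clocks. A second induction, running forward, turns it into ordinary convergence.

## 4 Applications to pricing and lending

**Bertrand competition:** Let $N$ identical firms choose among $n$ increasing prices. If $m$ firms post the lowest price, with index $a$, each earns $\pi_a(m)$. The others earn zero.

**Corollary 1.** *Suppose there is $k_0<n$ such that, for all $m$, we have $\pi_a(m)\le0$ for $a<k_0$ and $\pi_a(m)>0$ for $k_0\le a<n$.*

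1. *If $\bar\eta\Gamma<4$, EW converges to a symmetric NE at rate $Ce^{-c\tau_t}$.*
2. *If $\pi_a(1)\ge\pi_{a+1}(N)$ for $k_0\le a<n$, then for every $\bar\eta$, all firms converge to price $k_0$ at this rate.*

*Proof.* For $a<k_0$, the ratio $x_i^t(a)/x_i^t(k_0)$ is nonincreasing. So each firm's total weight on $\{k_0,\dots,n\}$ stays bounded away from zero, and therefore so does the expected payoff of $k_0$. The weights on $a<k_0$ then decay exponentially in $\tau_t$.

By Lemma 1 in Appendix A, the conditional strategies on $\{k_0,\dots,n\}$ follow EW in the positive game $\mathcal G_{k_0}$, with step sizes satisfying Assumption 1. Apply Part I to that game. The limit is a NE of the full game by Lemma 1(c). ∎

The first statement needs no monotonicity or concavity of profits. For example, take unit demand, production cost $q^2$ for quantity $q$, and any grid of prices above $1$. Every grid price in $(1,1+1/N]$ is a strict equilibrium, an instance of the multiplicity found by Dastidar [9]. EW still converges from every full-support initialization.

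The second statement covers constant marginal cost, positive nonincreasing demand shared equally, and a uniform price grid containing the cost. Profit at $j+1$ ticks above cost is then at most twice the profit at $j\geq1$ ticks. In particular, two first-price bidders with a common integer value $v$ and bids $0,\dots,v-1$ converge to the bid $v-1$. They never converge to the other pure equilibrium, $v-2$.

**Lending with risk-based rates:** Consider a variant of the mortgage game of [1] in which $N$ banks post one rate for each credit-score band. Customers take the lowest rate, and ties are shared equally. If $\gamma$ is the winning rate in band $B$, total profit there is
$$\int_B\big((2+\gamma)y-1\big)\,dD_\gamma(y).$$
The measure $D_\gamma$ of borrowers may respond arbitrarily to $\gamma$, so we assume no bound on the performative effect.

Profits add across bands. Thus EW over rate menus, started from product distributions, runs separately in each band. If each band has the sign pattern of Corollary 1 and satisfies $\bar\eta\Gamma<4$, the banks converge exponentially to a NE.

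## 5 Related work

**Convergence and cycling of exponential weights:** The closest work is [1]. It treats two players, two actions and a common constant step size. Its results also cover some degenerate $2\times2$ games and large step sizes that ours do not.

For congestion games, [12] proves convergence results using a potential, while [6, 15] exhibit cycles and chaos at large step sizes. Hirota [11] gives payoff-based certificates for convergence to a pure NE from a specified region. Part III uses the standard method for showing that unstable fixed points are avoided [12, 14].

**Learning in auctions and price competition:** Kolumbus and Nisan [13] describe the limit of mean-based learning in first-price auctions, assuming that it exists. Deng et al. [10] prove last-iterate convergence when at least three bidders share the highest value. With two such bidders, they prove time-average convergence to $v-1$ or $v-2$.

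Bichler, Durmann and Oberlechner [4] prove that mean-based algorithms converge to correlated rationalizable actions. Ahunbay and Bichler [2] analyze projected gradient ascent under concavity of profits. The analyses in [2, 4, 10] obtain their pricing conclusions by ruling out noncompetitive prices. They cover algorithms, feedback models and asymmetries that we do not, whereas our results allow arbitrarily many strict equilibria. Recent work [5] treats Bayesian pricing games under gradient play in which all players share one strategy.

**Evolutionary dynamics in game trees:** The idea that replicator dynamics restricts to a subgame, up to changes of speed, comes from Cressman and Schlag [8] and Cressman [7]. They combine it with backward induction, notably in perfect-information games. Lemma 1 is a discrete-time form of that idea. Our contribution to the method is the control of the clocks, and of the resulting simultaneous-move stages, in Lemmas 3–6.

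## 6 Discussion

The convergence found in [1] extends to large families of games with any number of actions. Several questions remain open.

We do not know whether every symmetric triangular game converges at small constant step sizes. Regularity is generic among timing games and among matrices with positive diagonal, but we do not claim that it is generic among all triangular matrices. We also do not know whether positive games converge from almost every initialization at every step size. The constants in our rate are not explicit.

Finally, the threshold-based bank game of [1] is generally not winner-take-all once there are more than two rates. A bank that is undercut keeps the customers its rival rejects, so its own rate still matters.

## References

1. G. Wang, K. Acharya, L. Lakshmikanthan, J. Ziani, V. Muthukumar. Last-iterate convergence for symmetric, general-sum, $2\times2$ games under the exponential weights dynamic. ALT 2026; arXiv:2502.08063.
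2. M. Ş. Ahunbay, M. Bichler. Semicoarse correlated equilibria and LP-based guarantees for gradient dynamics in normal-form games. arXiv:2502.20466.
3. J. Bailey, G. Piliouras. Multiplicative weights update in zero-sum games. EC 2018.
4. M. Bichler, J. Durmann, M. Oberlechner. Online optimization algorithms in repeated price competition: equilibrium learning and algorithmic collusion. arXiv:2412.15707.
5. M. Bichler, P. Hierhager, J.-S. Höhener. Global last-iterate convergence of symmetric gradient play in Möbius pricing games. arXiv:2611.28897.
6. T. Chotibut, F. Falniowski, M. Misiurewicz, G. Piliouras. Family of chaotic maps from game theory. *Dynamical Systems*, 2021.
7. R. Cressman. *Evolutionary Dynamics and Extensive Form Games*. MIT Press, 2003.
8. R. Cressman, K. Schlag. The dynamic (in)stability of backwards induction. *Journal of Economic Theory*, 1998.
9. K. G. Dastidar. On the existence of pure strategy Bertrand equilibrium. *Economic Theory*, 1995.
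10. X. Deng, X. Hu, T. Lin, W. Zheng. Nash convergence of mean-based learning algorithms in first price auctions. WWW 2022; arXiv:2110.03906.
11. D. Hirota. Payoff-based certificates for convergence to pure Nash equilibria under replicator dynamics. arXiv:2611.20407.
12. R. Kleinberg, G. Piliouras, É. Tardos. Multiplicative updates outperform generic no-regret learning in congestion games. STOC 2009.
13. Y. Kolumbus, N. Nisan. Auctions between regret-minimizing agents. WWW 2022.
14. J. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. *Mathematical Programming*, 2019.
15. G. Palaiopanos, I. Panageas, G. Piliouras. Multiplicative weights update with constant step-size in congestion games: convergence, limit cycles and chaos. NeurIPS 2017.

## A Notation and preliminaries for proofs

The positive constants $c,C$ are independent of $t$ and may change from line to line. We write $\Delta z^t=z^{t+1}-z^t$ and often omit $t$. Define
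$$R_{i,k}=\sum_{a\ge k}x_i(a),\qquad p_{i,k}=\frac{x_i(k)}{R_{i,k}},\qquad \alpha_{i,k}=\eta_i\prod_{j\ne i}R_{j,k},\qquad J_k=\prod_jR_{j,k}.$$
Thus $p_{i,k}$ is the probability of stopping at $k$ after reaching it, and $\alpha_{i,k}$ is the clock. A clock *diverges* if its sum over $t$ is infinite.

Let $x_{i|k}$ be $x_i$ conditioned on $\{k,\dots,n\}$. For $k<n$, let $z_{i,k}=\log\big(p_{i,k}/(1-p_{i,k})\big)$. We will use
$$\alpha_{i,k+1}=\alpha_{i,k}\prod_{j\neq i}(1-p_{j,k}),\qquad \alpha_{i,k}^t\ge\kappa s_tJ_k^t,\qquad \sum_{r\ge t}s_re^{-c\tau_r}\le Ce^{-c\tau_t}. \tag{3}$$
The last bound follows by comparison with an integral, since $s_r\le\bar\eta$.

**Lemma 1.**

(a) *The strategies $x_{i|k}$ follow EW in $\mathcal G_k$ with step sizes $\alpha_{i,k}$.*

(b) *For $k<n$,*
$$\Delta z_{i,k}=\alpha_{i,k}\,u(k;x_{-i|k})-\log\sum_{a>k}x_{i|k+1}(a)\exp\big(\alpha_{i,k+1}\,u(a;x_{-i|k+1})\big). \tag{4}$$

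(c) *If all $x_{i|k}$ converge and all clocks $\alpha_{i,k}$ diverge, then the limit is a NE of $\mathcal G_k$.*

*Proof.* By (1), an action $a\ge k$ earns zero unless all opponents choose at least $k$. Hence $\eta_iu(a;x_{-i})=\alpha_{i,k}u(a;x_{-i|k})$, which gives (a) and (b).

For (c), suppose $a$ is strictly worse than $a'$ against the limit. Then $\log(x_i(a)/x_i(a'))\to-\infty$, so $a$ has zero weight in the limit. ∎

## B Proof of Theorem 1 (Part I)

No action loses against $(n,\dots,n)$, so we may add a large constant to all payoffs against that profile. We can therefore assume
$$0<\underline u\le u(a;b)\le\overline u\qquad\text{whenever }a\le\min b.$$
Put $\delta=\underline u/(2\overline u)$. Say that stage $k<n$ *closes* if, in some round, $p_{i,k}\ge1-\delta$ for every $i$. Let $K$ be the smallest stage that closes, with $K=n$ if none does.

### B.1 Controlling the clocks

**Lemma 2.** *Once stage $k$ closes, $\Delta z_{i,k}\ge\underline u\,\alpha_{i,k}/2$ for all players in all subsequent rounds.*

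*Proof.* The first term of (4) is at least $\underline u\alpha_{i,k}$. While all $p_{j,k}\ge1-\delta$, the logarithm in (4) is at most $\overline u\alpha_{i,k+1}\le\overline u\delta\alpha_{i,k}$. So the inequality holds and all $p_{j,k}$ increase. Induction on $t$ completes the proof. ∎

**Lemma 3.** *For every $k\le K$, we have $\sum_{r<t}s_rJ_k^r\ge c\tau_t-C$.*

*Proof.* The case $k=1$ holds because $J_1=1$. Suppose the claim holds for some $k<K$.

Fix $i$, and write $R=R_{i,k+1}$ and $P=1-R$. Let $W_\le$ and $W_>$ be the conditional means of $\exp(\eta_iu(a;x_{-i}))$ under $x_i$, given $a\le k$ and $a>k$ respectively. Every action $a\le k$ wins when all opponents reach $k$, and no payoff is negative. Therefore
$$W_\le\ge e^{\underline u\alpha_{i,k}},\qquad W_>\le e^{\overline u\alpha_{i,k+1}}.$$
The next value of $P$ is $PW_\le/(PW_\le+RW_>)$. Using $-\log(1-v)\ge v$ and the bound $\bar\eta$ on the clocks, we get
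$$
\begin{aligned}
\Delta\log P&=-\log\big(1-R(1-W_>/W_\le)\big)\\
&\ge R\big(1-e^{\overline u\alpha_{i,k+1}-\underline u\alpha_{i,k}}\big)\\
&\ge R\,(c\,\alpha_{i,k}-C\alpha_{i,k+1})\\
&=\eta_i\big(c\,(1-p_{i,k})J_k-CJ_{k+1}\big).
\end{aligned}
$$
Stage $k$ never closes, so $\sum_i(1-p_{i,k})>\delta$ in every round. Sum the inequality over players and rounds. Since $\log P\le0$, we obtain
$$c\sum_{r<t}s_rJ_k^r\le C\sum_{r<t}s_rJ_{k+1}^r+C.$$
This proves the claim for $k+1$. ∎

By (3), every clock at a stage $k\le K$ has cumulative sum at least $c\tau_t-C$. Lemma 2 then gives
$$\|x^t_{i|K}-e_K\|\le Ce^{-c\tau_t}\qquad\text{for all }i. \tag{5}$$
This is trivial when $K=n$. So far we have not restricted $\bar\eta$.

### B.2 The backward step

**Lemma 4.** *Let $k<K$. Suppose there is a strategy $\xi$ with $\|x^t_{i|k+1}-\xi\|\le Ce^{-c\tau_t}$ for all $i$. Put $v=u(\xi;\xi,\dots,\xi)$ and $\ell=u(k;\xi,\dots,\xi)-v$.*

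(a) *We have $\ell<0$.*

(b) *If $\bar\eta\Gamma<4$, there is $p^*\in[0,1)$ with $|p_{i,k}^t-p^*|\le Ce^{-c\tau_t}$ for all $i$.*

*Proof.* We drop the index $k$ from $p$, $z$, $\alpha$ and $J$.

**Step 1: the stage game.** Let $g(z_{-i})$ be the payoff advantage of $k$ over $\xi$ when each opponent $j$ plays $p_je_k+(1-p_j)\xi$. Conditioning on the set $S$ of opponents who play $k$ gives
$$g(z_{-i})=\prod_{j\ne i}(1-p_j)\cdot\big(\ell+Q(z_{-i})\big),\qquad Q(z_{-i})=\sum_{\emptyset\ne S\subseteq[N]\setminus\{i\}}b_{|S|}\,e^{\sum_{j\in S}z_j},$$
with constants $b_m\ge\underline u$. The function $g$ is symmetric. Its derivative in $z_j$ is $p_j(1-p_j)$ times an average of the differences defining $\Gamma$. Hence
$$|\partial_jg|\le\Gamma/4. \tag{6}$$

By Lemma 1(c), every action in the support of $\xi$ earns $v$ against $(\xi,\dots,\xi)$. So for every $a>k$,
$$x_{i|k+1}(a)\,\big|u(a;x_{-i|k+1})-v\big|\le Ce^{-c\tau_t}.$$
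Indeed, the second factor is small on the support of $\xi$, and the first is small off it. The logarithm in (4) therefore equals $\alpha_{i,k+1}\big(v+O(e^{-c\tau_t})\big)$. It follows that
$$\big|\Delta z_i^t-\alpha_i^t\,g(z_{-i}^t)\big|\le\varepsilon_t:=Cs_te^{-c\tau_t}. \tag{7}$$
Let $E_t=\sum_{r\ge t}\varepsilon_r$. By (3), $E_t\le Ce^{-c\tau_t}$ and $s_tE_t\le C\varepsilon_t$.

If $\ell\ge0$, then $g>0$, so (7) bounds every $z_i$ from below. Then $g\ge\underline u\Pr(S\neq\emptyset)\ge c$, and every $z_i$ tends to $+\infty$. The stage closes, contradicting $k<K$. This proves (a).

**Step 2: two absorbing regions.** Define $H=\log(Q/|\ell|)$. This function is symmetric and has positive partial derivatives. Moreover,
$$g=|\ell|\prod_{j\neq i}(1-p_j)\,(e^H-1)=Q\prod_{j\neq i}(1-p_j)\,(1-e^{-H}). \tag{8}$$

Suppose that in some round $t$ we have $H(z^t_{-i}-E_t\mathbf1)>0$ for every $i$. By (7) and induction, $z^r\ge z^t-(E_t-E_r)\mathbf1$ for all $r\ge t$. The second form in (8) then gives $g\ge c$ from round $t$ on. The stage closes, which is impossible.

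Suppose instead that in some round $H(z^t_{-i}+E_t\mathbf1)<0$ for every $i$. The same argument, with the first form in (8), gives $g\le-c$ from then on. Thus $z_i^r\le C-c\tau_r$, and (b) holds with $p^*=0$.

Assume from now on that neither event ever occurs. Write $\overline z=\max_iz_i$ and $\underline z=\min_iz_i$. By symmetry and monotonicity of $H$, a player with a larger $z_i$ faces a smaller value of $H$. Together with (6), this gives
$$g(z_{-i})\le CE_t\ \text{ if }z_i=\overline z,\qquad g(z_{-i})\ge-CE_t\ \text{ if }z_i=\underline z. \tag{9}$$
Let $z^*$ be the unique solution of $H(z^*\mathbf1)=0$. The failure of the two events also gives
$$\underline z^t-E_t\le z^*\le\overline z^t+E_t. \tag{10}$$

**Step 3: the range contracts.** Put $\theta=\bar\eta\Gamma/4<1$. If $z_i=\overline z$, then up to a permutation, $z_{-j}$ is obtained from $z_{-i}$ by replacing $z_j$ with $\overline z$. The analogous statement holds for $\underline z$. So (6), (7) and (9) imply, for every $j$,
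$$
\begin{aligned}
z_j^{t+1}&\le\overline z^t-(1-\theta)(\overline z^t-z_j^t)+C\varepsilon_t,\\
z_j^{t+1}&\ge\underline z^t+(1-\theta)(z_j^t-\underline z^t)-C\varepsilon_t.
\end{aligned}
\tag{11}
$$
Since $\varepsilon_t$ is summable, $z^t$ stays in a compact cube. On that cube, $\partial_jH\ge c$ and $|g|\ge c|H|$.

Let $D_t=\overline z^t-\underline z^t$. We claim that, for a sufficiently small $c>0$,
$$D_{t+1}\le(1-c\,s_tJ^t)D_t+C\varepsilon_t. \tag{12}$$
It suffices to bound $z_i^{t+1}-z_j^{t+1}$ for each pair $i,j$. There are two cases.

- Suppose $z_i^t\le\overline z^t-D_t/4$ or $z_j^t\ge\underline z^t+D_t/4$. Then (11) gives the bound $\big(1-(1-\theta)/4\big)D_t+C\varepsilon_t$. This is enough, because $s_tJ^t\le\bar\eta$.
- Otherwise $z_i^t-z_j^t\ge D_t/2$, so $H(z_{-j})-H(z_{-i})\ge cD_t$. Hence either $g(z_{-i})\le-cD_t$ or $g(z_{-j})\ge cD_t$. Apply (7) to that player, whose clock is at least $\kappa s_tJ^t$, and apply (11) to the other.

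This proves (12).

By Lemma 3, $\sum_{r<t}s_rJ^r\ge c_1\tau_t-C$ for some $c_1\in(0,1]$. Let $t_0\le t$ be the first round with $\tau_{t_0}\ge c_1\tau_t/2$. Then $\sum_{t_0\le r<t}s_rJ^r\ge c_1\tau_t/2-C$. Iterating (12) from $t_0$ gives
$$D_t\le Ce^{-c\tau_t}+CE_{t_0}\le Ce^{-c\tau_t}.$$
By (10), every $z_i$ converges exponentially to $z^*$. This proves (b). ∎

### B.3 Completing the proof

Start from (5) and apply Lemma 4 for $k=K-1,\dots,1$. Each application replaces the common limit $\xi$ by $p^*e_k+(1-p^*)\xi$. The final profile is symmetric, and it is a NE by Lemma 1(c).

Now assume (2), with $\bar\eta$ arbitrary. If $K>1$, Lemma 4(a) with $k=K-1$ and $\xi=e_K$ contradicts (2). Thus $K=1$, and (5) is the desired conclusion. ∎

## C Proof of Theorem 1 (Part II)

Write $x,y$ for the two strategies, and put $\alpha_k=\alpha_{1,k}$ and $\beta_k=\alpha_{2,k}$. At a given stage, write $p,q$ for the stopping probabilities and $z,w$ for their log-odds.

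### C.1 Convergence on a clock

Let $(\alpha_t)$ be positive and bounded. Call a scalar or vector sequence $(d_t)$ *$\alpha$-negligible* if, for every $\varepsilon>0$,
$$\Big|\sum_{r=t}^{t'-1}d_r\Big|\le\varepsilon\Big(1+\sum_{r=t}^{t'-1}\alpha_r\Big)\qquad\text{for all sufficiently large }t\text{ and all }t'\ge t.$$
The following facts are immediate from the definition.

- Negligible sequences form a vector space, and they tend to zero.
- They include all $o(\alpha_t)$ sequences and the increments of all convergent sequences.
- If $\alpha'\le\alpha$, every $\alpha'$-negligible sequence is $\alpha$-negligible.
- If $\alpha$ diverges and $d$ is $\alpha$-negligible, then $\sum_{r<t}d_r=o(\sum_{r<t}\alpha_r)$.

**Lemma 5.** *Let $\alpha_t,\beta_t\in(0,\bar\eta]$ be divergent clocks. Let $F,G:\mathbb R\to\mathbb R$ be strictly increasing and $\Lambda$-Lipschitz, with $F(0)=G(0)=0$ and $\bar\eta\Lambda<2$. Suppose*
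$$\Delta z_t=\alpha_tF(w_t)+d_t,\qquad\Delta w_t=\beta_tG(z_t)+d'_t,$$
*where $d$ is $\alpha$-negligible and $d'$ is $\beta$-negligible. Then one of the following holds:*

1. *$z_t,w_t$ both tend to $+\infty$, or both tend to $-\infty$;*
2. *$\alpha F(w)$ is $\alpha$-negligible and $\beta G(z)$ is $\beta$-negligible.*

*In case 2, if also $cs_t\le\alpha_t,\beta_t\le s_t$, then $(z_t,w_t)\to(0,0)$.*

*Proof.* **Step 1: equal signs.** Fix $\delta>0$, and choose $\varepsilon<\frac12\min\{\delta,F(\delta/2),G(\delta/2)\}$. Suppose $z_t,w_t\ge\delta$ in a sufficiently late round. By induction on $t'$, both coordinates stay above $\delta/2$, and
$$z_{t'}\ge\delta-\varepsilon+\big(F(\delta/2)-\varepsilon\big)\sum_{r=t}^{t'-1}\alpha_r,$$
with the analogous bound for $w$. Both therefore tend to $+\infty$. The negative quadrant is symmetric. So, if case 1 fails,
$$\limsup_t\min(z_t,w_t)\le0\le\liminf_t\max(z_t,w_t). \tag{13}$$
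We assume (13) from now on.

**Step 2: opposite signs.** Put $\rho_t=\max\{\min(z_t,-w_t),\min(-z_t,w_t)\}$. We show that $\limsup_t\rho_t\le0$.

Choose $\theta\in(1,2)$ with $\theta\ge\bar\eta\Lambda$. Fix $\delta>0$, and choose $\delta'\in(0,\delta/3)$ so small that
$$\lambda:=\frac{1-2\delta'/\delta}{\theta-1}>1.$$
Consider a late round $t$ with $\rho_t\ge\delta$. By symmetry, assume $z_t\ge\rho_t$ and $w_t\le-\rho_t$.

The sequence lies outside $\Omega=\{z>\delta',\,w<-\delta'\}$ infinitely often, since staying in $\Omega$ would force $z\to-\infty$. Let $r=r(t)<t$ be the last round before $t$ spent outside $\Omega$. Then $r(t)\to\infty$ as $t\to\infty$.

Inside $\Omega$, we have $F(w)\le F(-\delta')<0$ and $G(z)\ge G(\delta')>0$. For large $t$, negligibility therefore gives
$$z_t\le z_{r+1}+\delta',\qquad w_t\ge w_{r+1}-\delta',\qquad |d_r|,|d'_r|\le\delta'.$$
With $\rho'=\rho_t-2\delta'>\delta'$, the update in round $r$ yields
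$$z_r+\theta\max(w_r,0)\ge\rho',\qquad -w_r+\theta\max(-z_r,0)\ge\rho'.$$
We have $z_r\le\delta'$ or $w_r\ge-\delta'$. In either case, these two inequalities force $z_r<0<w_r$. They then read $\theta w_r\ge\rho'+|z_r|$ and $\theta|z_r|\ge\rho'+w_r$. Thus $\theta\rho_r\ge\rho'+\rho_r$, and so
$$\rho_{r(t)}\ge\lambda\rho_t.$$

This holds for every $t$ beyond some fixed $t_0$ with $\rho_t\ge\delta$. Suppose there are infinitely many such rounds. Starting from one of them, iterate $r(\cdot)$ until the round falls below $t_0$. Since $r(t)\to\infty$, the number of iterations can be made arbitrarily large. This makes $\rho$ unbounded on the finitely many rounds before $t_0$, a contradiction.

Together with (13), we conclude that
$$\min(|z_t|,|w_t|)\to0. \tag{14}$$

**Step 3: negligibility.** Fix $\delta>0$, and call a round $r$ *far* if $|w_r|>2\delta$. Along far rounds, (14) gives $z_r\to0$, and hence $\Delta w_r\to0$. So at every late far round $|w_{r+1}|>\delta$, and (14) gives $|z_r|,|z_{r+1}|\le\delta$.

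Over a late interval with no far rounds, $z$ changes by at most $\delta+(2\Lambda+1)\delta\sum\alpha_r$. Any other late interval consists of two such intervals and a middle part, which runs from its first far round through its last. Over the middle part, $z$ changes by at most $2\delta$.

Since $\delta$ is arbitrary, $\Delta z$ is $\alpha$-negligible. Hence so is $\alpha F(w)=\Delta z-d$. The argument for $\Delta w$ and $\beta G(z)$ is the same. This gives case 2.

**Step 4: comparable clocks.** Suppose $cs_t\le\alpha_t,\beta_t\le s_t$. Take an interval starting at $t$ on which $\sum s_r\in[1,1+\bar\eta]$. Since $\Delta w$ is negligible, $w_r=w_t+o(1)$ uniformly on the interval. Since $\alpha F(w)$ is negligible, it follows that $F(w_t)\sum\alpha_r=o(1)$. As $\sum\alpha_r\ge c$, we get $w_t\to0$. Likewise $z_t\to0$. ∎

### C.2 Backward induction

Let $K$ now denote the largest stage at which both clocks diverge. For $k\le K$, call $(\bar x,\bar y)$ a *weak limit at stage $k$* if $\alpha_k(y_{|k}-\bar y)$ is $\alpha_k$-negligible and $\beta_k(x_{|k}-\bar x)$ is $\beta_k$-negligible. In that case $\bar x$ and $\bar y$ are limits of weighted averages, so they are probability vectors.

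**The base case.** If $K=n$, then $(e_n,e_n)$ is a weak limit. Otherwise, assume without loss of generality that $\sum_t\alpha_{K+1}^t<\infty$.

By Lemma 1(a), $x_{|K+1}$ converges. By (4), $\Delta z=\alpha_KA_{KK}+O(\alpha_{K+1})$ at stage $K$. Since $A_{KK}\ne0$, the probability $p$ tends to $0$ or $1$. Thus $x_{|K}$ converges. Also, $\alpha_K(y_{|K}-e_K)=O(\alpha_{K+1})$ is summable. So a weak limit exists at stage $K$.

For later use, note that $|\Delta R_{2,K+1}|\le Cs_tR_{2,K+1}\le C\alpha_{K+1}$. Hence $R_{2,K+1}$ converges. Since $\sum_t s_tR^t_{2,K+1}<\infty$ and $\tau_t\to\infty$,
$$R^t_{2,K+1}\to0. \tag{15}$$

**Lemma 6.** *A weak limit exists at every stage $k\le K$. At each $k<K$, one of the following holds:*

- **(P)** *$(p,q)$ converges to a point of $\{0,1\}^2$, and both $z^t/\sum_{r<t}\alpha_k^r$ and $w^t/\sum_{r<t}\beta_k^r$ have nonzero limits.*
- **(M)** *There is $(p^*,q^*)\in(0,1)^2$ such that $\alpha_k(q-q^*)$ and $\beta_k(p-p^*)$ are negligible on their respective clocks. If $\alpha_k^t,\beta_k^t\ge cs_t$, then $(p,q)\to(p^*,q^*)$.*

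*Proof.* We use downward induction. Let $k<K$, and let $(\bar x,\bar y)$ be a weak limit at stage $k+1$. Define
$$U_a^t=\log x^1(a)+\sum_{r<t}\eta_1^r(Ay^r)_a,\qquad\Psi=\log\sum_{a>k}e^{U_a},$$
so that $z=U_k-\Psi$. For each $a>k$, the sequence $\Delta U_a-\alpha_{k+1}(A\bar y)_a$ is $\alpha_{k+1}$-negligible.

Let $v=\max_{a>k}(A\bar y)_a$, and let $B$ be the set of maximizers. Since $\alpha_{k+1}$ diverges, the weight of $x_{|k+1}$ outside $B$ tends to zero. Since $\beta_{k+1}$ diverges, $\bar x$ is supported on $B$. The same reasoning applies to player 2, so $(\bar x,\bar y)$ is a NE of $\mathcal G_{k+1}$.

Moreover, $\Psi-\log\sum_{a\in B}e^{U_a}\to0$. Over any interval, the change in $\log\sum_{a\in B}e^{U_a}$ lies between the smallest and largest changes in $U_a$ for $a\in B$. Hence $\Delta\Psi-\alpha_{k+1}v$ is $\alpha_{k+1}$-negligible.

We also have $\Delta U_k=\alpha_kqA_{kk}+\alpha_{k+1}(Ay_{|k+1})_k$ and $\alpha_{k+1}=\alpha_k(1-q)$. Therefore
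$$\Delta z=\alpha_kf_1(q)+d,\qquad\Delta w=\beta_kf_2(p)+d', \tag{16}$$
where $d$ is $\alpha_k$-negligible, $d'$ is $\beta_k$-negligible, and
$$f_i(\sigma)=\sigma A_{kk}+(1-\sigma)\ell_i,\qquad\ell_1=(A\bar y)_k-\bar x^\top A\bar y,\qquad\ell_2=(A\bar x)_k-\bar y^\top A\bar x.$$
By regularity, neither $f_i$ vanishes at $0$ or $1$. Their slopes are averages of the differences defining $\Gamma$. As functions of log-odds, they are therefore $\Gamma/4$-Lipschitz. There are two cases.

- Suppose some $\ell_i$ has the sign of $A_{kk}$. Then $f_i$ has constant sign and is bounded away from zero on $[0,1]$. So player $i$'s stopping probability tends to $0$ or $1$. The other player's drift then has a nonzero limit, and her stopping probability also tends to $0$ or $1$.
- Otherwise $f_1$ and $f_2$ have interior zeros $q^*$ and $p^*$, and both slopes have the sign of $A_{kk}$. Center the log-odds at these zeros. If $A_{kk}<0$, also reverse the sign of the second coordinate. Lemma 5 then applies with $\Lambda=\Gamma/4$. It gives either convergence to a point of $\{0,1\}^2$ or (M).

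Whenever $(p,q)$ converges to a point of $\{0,1\}^2$, (16) gives the nonzero limits required in (P).

Finally, let $\bar q$ be $\lim q$ in case (P) and $q^*$ in case (M). Then
$$\alpha_k\big(y_{|k}-\bar qe_k-(1-\bar q)\bar y\big)=\alpha_k(q-\bar q)(e_k-\bar y)+\alpha_{k+1}(y_{|k+1}-\bar y),$$
and the right side is $\alpha_k$-negligible. The same holds for player 1's strategy on $\beta_k$. So a weak limit exists at stage $k$. ∎

### C.3 Forward induction

We show that $R_{1,k}$ and $R_{2,k}$ have positive limits for all $k\le K$. This is trivial for $k=1$. Suppose it holds at some $k<K$. Then $\alpha_k^t,\beta_k^t\ge cs_t$, so $p$ and $q$ converge by Lemma 6.

If $q\to1$, we are in case (P), and $w^t\ge c\tau_t-C$. By (3), $\alpha_{k+1}=\alpha_k(1-q)$ is then summable, contradicting $k<K$. Similarly, $p$ cannot tend to $1$. This completes the induction.

Thus the stopping probabilities at all stages before $K$ converge. We showed above that $x_{|K}$ converges. If $K<n$, then (15) and the positive limit of $R_{2,K}$ give $y_{|K}\to e_K$. Hence $(x^t,y^t)$ converges, and its limit is a NE by Lemma 1(c). ∎

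## D Proof of Theorem 1 (Part III)

With constant step sizes, EW iterates a map $\Phi$. This map is analytic on a neighborhood of the strategy space within its affine hull. Call a fixed point *unstable* if $D\Phi$ has an eigenvalue of modulus greater than $1$ there. We include the following standard argument because $\Phi$ need not be invertible.

**Lemma 7.** *The full-support initializations that converge to unstable fixed points form a null set.*

*Proof.* At an unstable fixed point $x^*$, split the tangent space as $V^-\oplus V^+$, according to eigenvalues of modulus at most $1$ and greater than $1$. Choose $\varepsilon>0$ and norms such that $D\Phi(x^*)$ has norm at most $1+\varepsilon$ on $V^-$ and expands $V^+$ by at least $1+4\varepsilon$. Use the maximum of the two norms on the sum. On a small ball around $x^*$, the map $\Phi-D\Phi(x^*)$ is $\varepsilon$-Lipschitz.

Suppose two distinct points of this ball have a difference $v$ with $|v^+|\ge|v^-|$. The difference of their images satisfies the same inequality, and $|v^+|$ grows by a factor of at least $1+3\varepsilon$. So the two orbits cannot both remain in the ball. The points whose orbits remain in the ball therefore lie on a Lipschitz graph over a subset of $V^-$, which is null. Countably many such balls cover all unstable fixed points.

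It remains to see that preimages of null sets are null. In the coordinates $\log(x_i(a)/x_i(n))$, the Jacobian determinant of $\Phi$ is analytic and tends to $1$ near a pure profile. So $\Phi$ is a local diffeomorphism off a closed null set, which proves the claim. Taking the union of all iterated preimages completes the proof. ∎

Let $x^*$ be the limit constructed in Appendix B or C. At each stage $k<K$, the limiting stopping probabilities are either all zero or all in $(0,1)$.

Suppose they are zero at every $k<K$. In a positive game, everyone then plays $K$. Earlier actions are strictly worse by Lemma 4(a), and later actions are strictly worse by positivity. So $x^*$ is a strict NE. In a regular game, one player plays $K$, and the other either plays $K$ surely or loses surely.

Otherwise, let $k$ be the first stage with interior stopping probabilities. Consider the profiles
$$x_i=p_ie_k+(1-p_i)x^*_{i|k+1},\qquad p\in(0,1)^N.$$
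This family contains $x^*$. It is invariant under $\Phi$, because $(x^*_{i|k+1})_i$ is a NE of $\mathcal G_{k+1}$.

In log-odds, the restriction of $\Phi$ to this family has Jacobian $I+Z$ at $x^*$, where $Z$ has zero diagonal. In a positive game, all off-diagonal entries of $Z$ are positive, by (8) at $H=0$. In a regular game, its two off-diagonal entries are nonzero and have the same sign, by the proof of Lemma 6. In both cases $Z$ has a positive eigenvalue. So $x^*$ is unstable, and Lemma 7 excludes this case for almost every initialization. ∎

## E Proof of Theorem 1 (Part IV)

**The cycle.** Let both step sizes be $1$. Define the column vectors
$$\varphi=\tfrac1{33}(16,1,16),\qquad\psi=\tfrac1{273}(1,256,16),\qquad h=(\log16)(-1,2,0),$$
$$m=\big(0,-\tfrac65,\tfrac{171}{80}\big),\qquad\nu=(-272,-16,273).$$
The matrix $A=hm^\top+\varepsilon e_1\nu^\top$ is upper triangular. Direct calculation gives
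$$m\cdot\varphi=1,\qquad m\cdot\psi=-1,\qquad\nu\cdot\varphi=\nu\cdot\psi=0.$$
Hence $A\varphi=h$ and $A\psi=-h$. Since $\psi_a\propto\varphi_ae^{h_a}$, EW alternates between $(\varphi,\varphi)$ and $(\psi,\psi)$ for every $\varepsilon$.

**Linearization.** Use the coordinates $\log(x(a)/x(3))$ for $a=1,2$. Let $M_{ab}=A_{ab}-A_{a3}$ for $a,b\le2$. Let $\Sigma_x$ be the upper-left $2\times2$ block of $\operatorname{diag}(x)-xx^\top$. It is positive definite, with $\det\Sigma_x=x(1)x(2)x(3)$.

The derivative of two EW steps acts on the sum and the difference of the players' perturbations by
$$B_\pm=(I\pm M\Sigma_\psi)(I\pm M\Sigma_\varphi).$$
At $\varepsilon=0$, the matrix $M$ has rank one. The eigenvalues of $B_\pm$ are then $1$ and $(1\pm\gamma_\varphi)(1\pm\gamma_\psi)$, where $\gamma_x=\operatorname{tr}(M\Sigma_x)$ is the covariance of $m$ and $h$ under $x$. We compute
$$\gamma_\varphi=\tfrac{58}{165}\log16\in(0.974,0.975),\qquad\gamma_\psi=-\tfrac{517}{1365}\log16\in(-1.051,-1.050).$$
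For both signs, the second eigenvalue has modulus less than $0.11$.

**The eigenvalue near one.** For every $\varepsilon$,
$$\det(I-B_\pm)=\det M\cdot\det\big(\Sigma_\varphi+\Sigma_\psi\pm\Sigma_\psi M\Sigma_\varphi\big).$$
The first factor is
$$\det M=2\varepsilon\log16\cdot\frac{545\cdot267-289\cdot171}{80},$$
which is positive for $\varepsilon>0$.

At $\varepsilon=0$, the rank-one determinant formula and linearity of the $2\times2$ adjugate show that the second factor equals
$$\det(\Sigma_\varphi+\Sigma_\psi)\pm\big(\gamma_\psi\det\Sigma_\varphi+\gamma_\varphi\det\Sigma_\psi\big).$$
Here $\det\Sigma_\varphi=256/33^3$ and $\det\Sigma_\psi=4096/273^3$. The term in the last parentheses has modulus less than $0.0075$. Minkowski's determinant inequality gives
$$\det(\Sigma_\varphi+\Sigma_\psi)\ge\big(\sqrt{\det\Sigma_\varphi}+\sqrt{\det\Sigma_\psi}\big)^2>0.0097.$$
Thus $\det(I-B_\pm)>0$ for small $\varepsilon>0$.

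For such $\varepsilon$, the two eigenvalues of $B_\pm$ are real, one close to $1$ and the other of modulus less than $0.2$. Positivity of $\det(I-B_\pm)$ forces the first to be less than $1$. All four multipliers lie strictly inside the unit circle, so the cycle attracts an open set.

**Regularity.** By the implicit function theorem, the attracting cycle persists under small changes of $A$. Every upper triangular $3\times3$ matrix becomes a timing game when $A_{13}-A_{12}$ is added to its second column. By Proposition 1, regular games are therefore dense among these matrices, and we may choose $A$ to be regular. ∎

## F Proof of Proposition 1

Suppose the regularity conditions hold at stage $k$. Let $(x,y)$ be a NE of $\mathcal G_k$, with $p=x(k)$ and $q=y(k)$. There are two cases.

- If $q=1$, then $p=1$ when $A_{kk}>0$, and $p=0$ when $A_{kk}<0$. The case $p=1$ is symmetric.
- If $p,q<1$, the conditional strategies $(\bar x,\bar y)$ form a NE of $\mathcal G_{k+1}$. Define $f_1,f_2$ from them as in (16). If $p>0$, then $f_1(q)=0$. Since $f_1(0)\ne0$, this determines $q$ uniquely and forces $q>0$. The same holds with the players exchanged. So $(p,q)$ is either $(0,0)$ or a uniquely determined interior pair.

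**Positive diagonal.** These two cases show that $\mathcal G_k$ has finitely many NEs whenever $\mathcal G_{k+1}$ does. Given the later rows, regularity at stage $k$ then requires only that row $k$ avoid finitely many hyperplanes.

**Timing games.** Here we work with the payoffs before normalization. Regularity at stage $k$ says that $\mathsf T_k\ne\mathsf F_k$ and that $\mathsf L_k$ is not an equilibrium payoff of $\mathcal G_{k+1}$.

In the first case above, both payoffs belong to $\{\mathsf L_k,\mathsf T_k,\mathsf F_k\}$. In the second, each equilibrium payoff pair of $\mathcal G_{k+1}$ yields at most two payoff pairs of $\mathcal G_k$. So the set of equilibrium payoff pairs remains finite. Given the later parameters, those of stage $k$ again need only avoid finitely many hyperplanes.

In both families, the set of regular games is semialgebraic and hence measurable. Downward induction from the one-action game $\mathcal G_n$, together with Fubini's theorem, proves the proposition. ∎
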